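\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Variational Inference with Posterior Threshold: An Elementary Proof of Clustering Accuracy in Sparse Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field variational inference is a standard tool for fitting block models to networks. Li and Le showed that if the label posterior is rounded after every iteration, the fraction of misclassified nodes is exponentially small in the average degree, even if that degree stays bounded. Their proof rests on spectral concentration of regularized adjacency matrices and on an induction that tracks the parameter estimates to exponential accuracy. We give a short proof that needs neither. Its only probabilistic tools are the union bound and the inequalities of Markov and Chebyshev. A single estimate covers the first iteration and all later ones, with or without degree correction. It yields both of their clustering theorems in full, with a slightly stronger error recursion.
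\end{abstract}

\section{Introduction}\label{sec:intro}

Variational inference replaces an intractable posterior by a simpler distribution, usually computed by coordinate ascent \citep{blei}. Its iterates are hard to analyze because each of them depends on the data that the next step will use again. In community detection, sparsity adds a second obstacle: when the average degree is bounded, the adjacency matrix does not concentrate in spectral norm.

We consider the stochastic block model (SBM) of \citet{holland} and the degree-corrected model (DCSBM) of \citet{karrer}. The nodes $i\in[n]$ have labels $z_i\in[K]$, where $K\ge2$. The adjacency matrix $A$ is symmetric with zero diagonal. Given degree parameters $\theta_1,\dots,\theta_n$, its entries above the diagonal are independent Bernoulli variables with means $P_{ij}=\theta_i\theta_jp$ if $z_i=z_j$ and $P_{ij}=\theta_i\theta_jq$ otherwise. SBM is the case $\theta\equiv1$.

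Batch coordinate ascent variational inference (BCAVI) for SBM was analyzed by \citet{zhang} and \citet{sarkar}. \citet{lile} introduced Threshold BCAVI, which rounds the posterior to a label vector at each step. Their main results, the clustering theorems for SBM and DCSBM, bound the error of every iterate once the average degree exceeds a constant. The proofs consist of twelve lemmas and two joint inductions on labels and parameters. They delete edges at nodes of high degree, count the deleted edges using \citet{bbk}, and apply the spectral norm bound of \citet{llv} to the remaining graph. We know of no other proof of these theorems. Spectral bounds for a trimmed graph also underlie the analysis of Lloyd's algorithm by \citet{luzhou} and the recent work of \citet{liu}, who obtain the sharp error exponent for unthresholded variational EM when the degree diverges.

This paper simplifies the argument in three ways. First, the parameter estimates need not be accurate. With balanced communities they affect the update only through a sign and a negligible penalty, so the update is essentially a majority vote. Second, the errors of a rounded iterate form a \emph{set}, and the influence of a small set on a vote can be bounded by counting edges. No trimming or spectral bound is needed. Third, the true label vector is itself a random initialization, with error rate zero. One proposition, applied at two error rates, therefore handles all iterations. The whole proof for SBM consists of two short lemmas, this proposition and a scalar recursion. DCSBM takes one more lemma.

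Several ingredients come from earlier work. \citet{lile} themselves point out the resemblance to a majority vote. Controlling repeated votes through the sparsity of small sets is an idea of \citet{alon}. Related arguments appear in \citet{coja} and \citet{brito}. The closest recent version is in \citet[Appendix~F]{guo}, who treat plain majority voting at polylogarithmic degree, with no parameters to estimate. Our Lemma~\ref{lem:small} is this classical argument. Lemma~\ref{lem:counts} is an exponential-moment form of the usual union bound over sets of atypical nodes \citep[see][Lemma~3.1]{chin}. In this form it controls both the number of such nodes and the edges they carry, at all densities at once. One-step bounds that hold uniformly over the current iterate are used by \citet{zhang} and \citet{liu}. None of the results cited here is used in our proofs.

\section{Threshold BCAVI}\label{sec:alg}

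We recall the iteration to which the theorems of \citet[Section~3]{lile} apply, written in terms of label vectors.

\subsection{Label Update}

One iteration maps labels $y\in[K]^n$ and weights $w\in[0,\infty)^n$ to a new pair $(y',w')$. The weights estimate $\theta$. Put
\[
D_i=\sum_jA_{ij},\qquad N_{ia}(y)=\sum_{j:\,y_j=a}A_{ij},\qquad W_{ia}=\sum_{j\ne i:\,y_j=a}w_j .
\]
The block probabilities are estimated by
\begin{equation}\label{eq:pq}
\hat p=\frac{\sum_iN_{iy_i}(y)}{\sum_iw_iW_{iy_i}},\qquad
\hat q=\frac{\sum_i\sum_{a\ne y_i}N_{ia}(y)}{\sum_i\sum_{a\ne y_i}w_iW_{ia}} .
\end{equation}
These determine two numbers $t$ and $\lambda$:
\begin{equation}\label{eq:tl}
\begin{aligned}
&\text{SBM:}& 2t&=\log\frac{\hat p(1-\hat q)}{\hat q(1-\hat p)},& 2t\lambda&=\log\frac{1-\hat q}{1-\hat p};\\
&\text{DCSBM:}& 2t&=\log\frac{\hat p}{\hat q},& 2t\lambda&=\hat p-\hat q .
\end{aligned}
\end{equation}
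The variational posterior of label $a$ at node $i$ is proportional to $\exp\{2t(N_{ia}(y)-\lambda w_iW_{ia})\}$. Thresholding it gives
\begin{equation}\label{eq:vote}
y_i'\in\operatorname*{argmax}_{a\in[K]}\ t\,\big(N_{ia}(y)-\lambda w_iW_{ia}\big),
\end{equation}
where ties may be broken in any way.

\subsection{Weight Update}

For SBM the weights are always equal to one. For DCSBM they start at $w_i^{(0)}=nD_i/\sum_jD_j$ and are updated by
\begin{equation}\label{eq:w}
\tilde w_i=\frac{D_i}{\hat p\,W_{iy_i}+\hat q\sum_{a\ne y_i}W_{ia}},\qquad
w_i'=\frac nK\cdot\frac{\tilde w_i}{\sum_{j:\,y_j'=y_i'}\tilde w_j}.
\end{equation}

Given initial labels $z^{(0)}$, we write $(z^{(s)},w^{(s)})$ for the output of iteration $s$, and $p^{(s)},q^{(s)},t^{(s)},\lambda^{(s)}$ for the parameters computed during that iteration. Let $\Psi^{(s)},Z\in\{0,1\}^{n\times K}$ be the membership matrices of $z^{(s)}$ and $z$. If $H$ is the Hamming distance and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, then $\|\Psi^{(s)}-Z\|_1=2H(z^{(s)},z)$.

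\section{Theoretical Results}\label{sec:results}

We use the assumptions of \citet{lile} and give the name $L$ to a bound on the fixed constants in them. Their condition $p\to0$ is relaxed to $p\le1/2$.

\begin{assumption}[Block model]\label{ass:model}
Each community has $n/K$ nodes, $0<p\le1/2$, and $\min\{q,p-q\}\ge p/L$. The degree parameters are i.i.d.\ with mean one and take values in $[1/L,L]$.
\end{assumption}

\begin{assumption}[Initial labels]\label{ass:init}
The entries of $z^{(0)}$ are independent of each other and of $(\theta,A)$. For a fixed $\varepsilon\in[0,1-1/K)$, the entry $z_i^{(0)}$ equals $z_i$ with probability $1-\varepsilon$ and is otherwise uniform on the remaining labels.
\end{assumption}

Define
\[
d=\Big(\frac nK-1\Big)p+\frac{n(K-1)}Kq,\qquad
\Delta=\frac{p-q}{p+(K-1)q},\qquad
\beta=1-\frac{K\varepsilon}{K-1}\in(0,1].
\]
Let $d_i=\sum_{j\neq i}P_{ij}$ be the expected degree of node $i$ given $\theta$, and let $d_{\min}$ and $d_{\max}$ be its extreme values. Under SBM, $d_i=d$. Throughout, $C,c,r$ denote positive constants that depend only on $\varepsilon$, $K$ and the model constant $L$.

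Call the weights $w$ \emph{admissible} for $y$ if, for all $i\in[n]$ and $a\in[K]$,
\begin{equation}\label{eq:adm}
0\le w_i\le1+\frac{2D_i}d,\qquad
\Big|\sum_{j:\,y_j=a}w_j-\frac nK\Big|\le\frac n{d^{1/4}} .
\end{equation}
For $w\equiv1$ this only says that the classes of $y$ have nearly equal sizes. Both clustering theorems follow from the next statement.

\begin{proposition}[One iteration]\label{prop:step}
Let Assumption~\ref{ass:model} hold, let $x\in[K]^n$ be drawn as in Assumption~\ref{ass:init}, and put $\gamma=\beta\Delta$. If $d\ge C$, there is an event $\mathcal G(x)$ of probability at least $1-n^{-r}$ on which the following holds. For every $y$ with $H(y,x)\le n/d^5$ and every $w$ admissible for $y$, the update \eqref{eq:pq}--\eqref{eq:vote} is well defined, $t\ge c$, $0<\lambda\le Cp$, and
\begin{equation}\label{eq:step}
H(y',z)\le\frac{64}{\gamma d_{\min}}H(y,x)+\frac12\sum_{i=1}^n\exp\Big(-\frac{\gamma^2d_i}{400}\Big).
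\end{equation}
\end{proposition}

We will take $x=z^{(0)}$ for the first iteration and $x=z$ for all the others. Since the bound holds for all $y$ and $w$ simultaneously, it does not matter that the iterates depend on $A$.

\subsection{Stochastic Block Models}

\begin{theorem}[Clustering accuracy for SBM]\label{thm:sbm}
Consider SBM under Assumptions~\ref{ass:model} and~\ref{ass:init}. If $d\ge C$, then with probability at least $1-n^{-r}$,
\[
\|\Psi^{(s)}-Z\|_1\le n\exp(-cd)\qquad\text{for all }s\ge1,
\]
and
\begin{equation}\label{eq:rec}
\|\Psi^{(s)}-Z\|_1\le\frac{64}{\Delta d}\|\Psi^{(s-1)}-Z\|_1+n\exp\Big(-\frac{\Delta^2d}{400}\Big)\qquad\text{for all }s\ge2 .
\end{equation}
\end{theorem}

This contains Theorem~2 of \citet{lile}. Their first bound is the same, and their recursion reads
\[
\|\Psi^{(s)}-Z\|_1\le\frac{C_1K}{\delta^2d}\|\Psi^{(s-1)}-Z\|_1+\frac{nK\exp(-C_2d)}{\delta d}+Kn\exp\Big(\frac{-\delta^2d}{1+\delta}\Big),
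\]
with $\delta=C_3(p-q)/(p+Kq)$ and absolute constants $C_1,C_2,C_3$. Take $C_3=1/20$. Then $\delta\le\Delta/20\le1/20$, so $64/\Delta\le1/\delta^2$ and $\Delta^2/400\ge\delta^2/(1+\delta)$. Hence \eqref{eq:rec} implies their recursion with $C_1=1$ and any $C_2$. The middle term and the factors $K$ are not needed.

\subsection{Degree-corrected Stochastic Block Models}

\begin{theorem}[Clustering accuracy for DCSBM]\label{thm:dc}
Consider DCSBM under Assumptions~\ref{ass:model} and~\ref{ass:init}. If $d\ge C$, then with probability at least $1-n^{-r}$ we have $\|\Psi^{(s)}-Z\|_1\le n\exp(-cd)$ for all $s\ge1$, and
\[
\|\Psi^{(s)}-Z\|_1\le\frac{64}{\Delta d_{\min}}\|\Psi^{(s-1)}-Z\|_1+\sum_{i=1}^n\exp\Big(-\frac{\Delta^2d_i}{400}\Big)\qquad\text{for all }s\ge2 .
\]
\end{theorem}

The same choice of $C_1$ and $C_3$ recovers Theorem~5 of \citet{lile}, whose recursion has coefficient $C_1K/(\delta^2d_{\min})$ and a remainder larger than $K\sum_i\exp\{-\delta^2d_i/(1+\delta)\}$.

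Accuracy of the parameter estimates is an input to the original proofs. Here it can be read off afterwards.

\begin{corollary}[Parameter estimation]\label{cor:par}
In the setting of either theorem, with probability at least $1-n^{-r}$ and for all $s\ge2$, each of $p^{(s)},q^{(s)},t^{(s)},\lambda^{(s)}$ has relative error at most $\exp(-cd)+Cn^{-1/3}$. The true values of $t$ and $\lambda$ are given by \eqref{eq:tl} evaluated at $(p,q)$.
\end{corollary}

For DCSBM this is the bound of \citet{lile}. For SBM they omit the term $n^{-1/3}$. It can be absorbed into the exponential when $d=O(\log n)$, but some such term is necessary when $d/\log n\to\infty$. In that regime Theorem~\ref{thm:sbm} gives exact labels, so $p^{(s)}$ is a binomial proportion, with relative fluctuations of order $(nd)^{-1/2}$.

\section{Discussion}

The threshold step was proposed as a way to improve BCAVI, and it also makes the algorithm easy to analyze. The error of a soft posterior is spread over all nodes, which is why operator norms arise naturally there. After rounding, the error lives on a small set, and a count of edges is enough.

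Like the original theorems, ours concern the two-parameter iteration with equal community sizes. Balance is what makes the penalty in \eqref{eq:vote} negligible, and unequal sizes would require locating $\lambda$ well inside $(q,p)$. We have not optimized the constants and do not claim the sharp error exponent.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Results for SBM}\label{app:sbm}

We allow general $\theta$ up to the end of the proof of Proposition~\ref{prop:step}. A reader interested only in SBM may set $\theta_i=w_i=1$ and $d_i=d$.

The symbols $O(\cdot)$, $o(\cdot)$ and $\asymp$ stand for deterministic bounds that depend only on $\varepsilon,K,L$, with $o(\cdot)$ referring to large $d$. They are uniform in $n$, in the nodes, and in $y$ and $w$. We always assume $d\ge C$, but $d$ need not grow with $n$. Assumption~\ref{ass:model} gives
\[
d\le n,\qquad p\asymp d/n,\qquad 1/(KL)\le\Delta\le1-1/L .
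\]

The first lemma concerns neighbor counts for a fixed label vector.

\begin{lemma}[Total excess of neighbor counts]\label{lem:counts}
Fix $\theta$ and $x\in[K]^n$, and let $\xi_i=\max_a|N_{ia}(x)-\E N_{ia}(x)|$. If $0<\tau\le1/2$ and $\tau^2d_{\min}\ge\log(8K)$, then with probability at least $1-4Kn^{-d_{\min}/d_{\max}}$,
\begin{equation}\label{eq:excess}
\tau\sum_i(\xi_i-4\tau d_i)_+\le\sum_ie^{-\tau^2d_i}.
\end{equation}
\end{lemma}

\begin{proof}
Call the left side $Y$ and the right side $b$. Then $Y$ is the maximum of
\[
X=\tau\sum_{i\in T}\Big[\sigma_i\big(N_{ia_i}(x)-\E N_{ia_i}(x)\big)-4\tau d_i\Big]
\]
over all sets $T\subseteq[n]$ and all choices of a label $a_i$ and a sign $\sigma_i$ for each $i\in T$. Fix one choice. Put $u_{ij}=\sigma_i$ if $i\in T$ and $x_j=a_i$, and $u_{ij}=0$ otherwise. For $i<j$, the coefficient of $A_{ij}-P_{ij}$ in $X$ is $v=\tau(u_{ij}+u_{ji})\in[-1,1]$, and
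\[
\log\E e^{v(A_{ij}-P_{ij})}\le P_{ij}(e^v-1-v)\le P_{ij}v^2\le2\tau^2P_{ij}(u_{ij}^2+u_{ji}^2).
\]
By independence, $\log\E e^X\le\sum_{i\in T}(2\tau^2d_i-4\tau^2d_i)$. Summing $\E e^X$ over all choices gives
\[
\E e^Y\le\prod_i\big(1+2Ke^{-2\tau^2d_i}\big)\le e^\mu,\qquad\text{where }\ \mu=2Ke^{-\tau^2d_{\min}}\,b\le b/4 .
\]
Apply Markov's inequality to $e^Y-1\ge0$. Since $e^\mu-1\le\mu e^\mu$ and $e^b-1\ge be^{b/2}$,
\[
\Prob(Y\ge b)\le\frac{e^\mu-1}{e^b-1}\le2Ke^{-\tau^2d_{\min}}e^{-b/4}.
\]
Finally, let $\kappa=d_{\min}/d_{\max}\le1$. From $b\ge ne^{-\tau^2d_{\max}}$ we get $e^{-\tau^2d_{\min}}\le(b/n)^\kappa$, and $b^\kappa e^{-b/4}\le2$.
\end{proof}

The second lemma limits the influence of a small set of nodes.

\begin{lemma}[Influence of small sets]\label{lem:small}
Fix $\theta$. With probability at least $1-2n^{-1/2}$, for every $h>8$ and every $S\subseteq[n]$ with $|S|\le n/d^5$, at most $8|S|/h$ nodes have $h$ or more neighbors in $S$.
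\end{lemma}

\begin{proof}
We have $P_{ij}\le\bar p:=L^2p=O(d/n)$. For $1\le k\le2n/d^5$, the probability that some $k$ nodes span at least $2k$ edges is at most
\[
\binom nk\binom{\binom k2}{2k}\bar p^{\,2k}
\le\Big(\frac{en}k\Big)^k\Big(\frac{ek\bar p}4\Big)^{2k}
=\Big(O(d^2)\,\frac kn\Big)^k
\le\Big(\frac12\sqrt{\frac kn}\Big)^k\le\frac{k2^{-k}}{\sqrt n}.
\]
These bounds sum to at most $2n^{-1/2}$. Suppose that no such set of nodes exists. We may assume that $S$ is nonempty. Let $T$ consist of at most $|S|$ nodes, each with at least $h$ neighbors in $S$. The set $S\cup T$ spans at least $h|T|/2$ edges and at most $2|S\cup T|\le4|S|$ edges. Hence $|T|\le8|S|/h<|S|$. So there are fewer than $|S|$ such nodes in total, and we may take $T$ to contain all of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
\textbf{The good event.}
We have $\Prob(x_j=a)=(1-\beta)/K+\beta\one\{a=z_j\}$. By Chebyshev's inequality, with probability $1-O(n^{-1/3})$,
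\begin{equation}\label{eq:conf}
\sum_{j:\,x_j=a,\ z_j=a'}\theta_j=\frac nK\Big(\frac{1-\beta}K+\beta\one\{a=a'\}\Big)+O(n^{2/3})\qquad\text{for all }a,a'.
\end{equation}
In particular, $\theta$ sums to $n/K+O(n^{2/3})$ over each class of $x$ and each class of $z$. Condition on a pair $(\theta,x)$ satisfying \eqref{eq:conf}. Then
\[
\E N_{ia}(x)=\theta_i\,\frac nK\Big[q+(p-q)\Big(\frac{1-\beta}K+\beta\one\{a=z_i\}\Big)\Big]+O(pn^{2/3}).
\]
Use $d+p=n(p+(K-1)q)/K$ and $pn^{2/3}=O(d^{2/3})$ to rewrite this, and then sum over $a$:
\begin{equation}\label{eq:mean}
\E N_{ia}(x)=\theta_id\Big(\frac{1-\gamma}K+\gamma\one\{a=z_i\}\Big)+O(d^{2/3}),\qquad d_i=\theta_id+O(d^{2/3}).
\end{equation}
Thus $d_i\asymp d$. Let $\mathcal G(x)$ be the event on which \eqref{eq:conf} holds, the conclusion of Lemma~\ref{lem:small} holds, and \eqref{eq:excess} holds for both $\tau=\gamma/20$ and $\tau=d^{-1/3}$. By the two lemmas, it has probability at least $1-n^{-r}$. The rest of the proof is deterministic.

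With $\tau=d^{-1/3}$, \eqref{eq:excess} gives $\sum_i\xi_i\le4\tau\sum_id_i+n/\tau=O(nd^{2/3})$. Since $|D_i-d_i|\le K\xi_i$, it follows that
\begin{equation}\label{eq:vol}
\sum_{i\in U}D_i=d\sum_{i\in U}\theta_i+O(nd^{2/3})\qquad\text{for every }U\subseteq[n].
\end{equation}
Now fix $y$ and $w$ as in the statement, and let $S=\{j:y_j\ne x_j\}$.

\medskip\noindent\textbf{The sign of $t$ and the size of $\lambda$.}
Since $D_i\le n$, admissibility gives $\max_iw_i=o(n)$, and so
\begin{equation}\label{eq:W}
W_{ia}=n/K+o(n)\qquad\text{for all }i,a.
\end{equation}
As $\sum_iw_i=n+o(n)$, the denominators in \eqref{eq:pq} are $n^2/K+o(n^2)$ and $(K-1)n^2/K+o(n^2)$.

The numerator of $\hat p$ is twice the number of edges whose ends have the same label under $y$. Replacing $y$ by $x$ changes it by at most $2\sum_{j\in S}D_j$, which is $o(nd)$ by \eqref{eq:vol}. By $\sum_i\xi_i=o(nd)$, \eqref{eq:mean} and \eqref{eq:conf},
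\[
\sum_iN_{ix_i}(x)=nd\Big[\frac{1-\gamma}K+\gamma\Big(\frac{1-\beta}K+\beta\Big)\Big]+o(nd)
=\frac{nd}K\big(1+(K-1)\beta\gamma\big)+o(nd).
\]
The two numerators in \eqref{eq:pq} add up to $\sum_iD_i=nd+o(nd)$. Therefore
\begin{equation}\label{eq:hat}
\hat p=\frac dn\big(1+(K-1)\beta\gamma+o(1)\big),\qquad
\hat q=\frac dn\big(1-\beta\gamma+o(1)\big).
\end{equation}
Here $\beta\gamma=\beta^2\Delta$ is bounded away from $0$ and $1$, and $(d/n)(1+(K-1)\Delta)\le p\le 1/2$. So $0<\hat q<\hat p\le p+o(p)<1$, and $\hat p/\hat q$ is bounded away from one. Both versions of \eqref{eq:tl} can be written as
\begin{equation}\label{eq:int}
2t=\int_{\hat q}^{\hat p}f(u)\,du,\qquad 2t\lambda=\int_{\hat q}^{\hat p}uf(u)\,du,
\end{equation}
with $f(u)=1/(u(1-u))$ or $f(u)=1/u$. Hence $t\ge\frac12\log(\hat p/\hat q)\ge c$. Moreover $\lambda$ is a weighted average of the points of $[\hat q,\hat p]$, so $0<\lambda=O(d/n)$.

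\medskip\noindent\textbf{The vote.}
We claim that $y_i'=z_i$ for every node $i$ such that
\[
\text{(a)}\ \ \xi_i<\gamma d_i/4\qquad\text{and}\qquad
\text{(b)}\ \ i\text{ has fewer than }h=\gamma d_{\min}/8\text{ neighbors in }S .
\]
Let $a\ne z_i$. By (b), passing from $x$ to $y$ changes each neighbor count of $i$ by less than $h$. Then \eqref{eq:mean} and (a) give
\[
N_{iz_i}(y)-N_{ia}(y)\ge\gamma d_i-o(d)-2\xi_i-2h\ge\gamma d_i/4-o(d).
\]
Also by (a), $D_i\le d_i+K\xi_i=O(d)$, so $w_i=O(1)$. By \eqref{eq:W}, the two penalties differ by $\lambda w_i|W_{iz_i}-W_{ia}|=o(d)$. Since $t>0$ and $\gamma d_i\asymp d$, the label $z_i$ is the unique maximizer in \eqref{eq:vote}. This proves the claim.

It remains to count the exceptions. Take $\tau=\gamma/20$ in \eqref{eq:excess}. A node violating (a) has $\xi_i\ge5\tau d_i$, so it contributes at least $\tau^2d_i\ge2$ to the left side. There are therefore at most $\frac12\sum_i\exp(-\gamma^2d_i/400)$ such nodes. By Lemma~\ref{lem:small}, at most $8|S|/h=64|S|/(\gamma d_{\min})$ nodes violate (b). Adding the two counts gives \eqref{eq:step}.
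\end{proof}

The theorem now follows by applying the proposition at error rates $\varepsilon$ and $0$.

\begin{proof}[Proof of Theorem~\ref{thm:sbm}]
The vector $z$ satisfies Assumption~\ref{ass:init} with error rate zero, and for it $\gamma=\Delta$. We work on $\mathcal G(z^{(0)})\cap\mathcal G(z)$, which has probability at least $1-n^{-r}$ after decreasing $r$. By \eqref{eq:conf}, any $y$ within distance $n/d^5$ of $z^{(0)}$ or of $z$ has classes of size $n/K+O(nd^{-1/3})$. So $w\equiv1$ is admissible for it.

Put $m_s=\|\Psi^{(s)}-Z\|_1$ and $R=n\exp(-\beta^2\Delta^2d_{\min}/400)$. For $d\ge C$ and a suitable $c$,
\[
2R\le n\exp(-cd)\le n/d^5,\qquad 64/(\Delta d_{\min})\le1/2 .
\]
Proposition~\ref{prop:step} with $x=y=z^{(0)}$ gives $m_1\le R$. Suppose that $s\ge2$ and $m_{s-1}\le2R$. Then the proposition applies with $x=z$ and $y=z^{(s-1)}$. Multiplying \eqref{eq:step} by two gives the stated recursion at step $s$, and in particular $m_s\le m_{s-1}/2+R\le2R$. Both assertions follow by induction.
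\end{proof}

\section{Proofs of Results for DCSBM}\label{app:dc}

The only new point is that the weights remain admissible.

\begin{lemma}[Admissibility of the weights]\label{lem:w}
On $\mathcal G(x)$, the weights $w^{(0)}$ are admissible for $x$. Moreover, if $y$ and $w$ are as in Proposition~\ref{prop:step}, then the weights $w'$ in \eqref{eq:w} are well defined and admissible for $y'$.
\end{lemma}

\begin{proof}
By \eqref{eq:vol} and \eqref{eq:conf}, $D_i/d$ sums to $n/K+O(nd^{-1/3})$ over each class of $x$. It follows that $w_i^{(0)}=(1+O(d^{-1/3}))D_i/d$, and both conditions in \eqref{eq:adm} hold.

By \eqref{eq:W} and \eqref{eq:hat}, the denominator of $\tilde w_i$ equals $(n/K)(\hat p+(K-1)\hat q)+o(d)=d+o(d)$. Thus $\tilde w_i=(1+o(1))D_i/d$. By \eqref{eq:step}, $H(y',z)=o(n)$, so $\theta$ sums to $n/K+o(n)$ over each class of $y'$. By \eqref{eq:vol}, the same is true of $\tilde w$. Hence $w_i'=(1+o(1))D_i/d\le2D_i/d$. The class sums of $w'$ equal $n/K$ by construction.
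\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dc}]
Use the same event and the same $m_s$ and $R$ as in the proof of Theorem~\ref{thm:sbm}. We show by induction that $m_s\le2R$ and that $w^{(s)}$ is admissible for $z^{(s)}$. For $s=1$, apply Proposition~\ref{prop:step} and Lemma~\ref{lem:w} with $x=y=z^{(0)}$ and $w=w^{(0)}$. For $s\ge2$, apply them with $x=z$, $y=z^{(s-1)}$ and $w=w^{(s-1)}$. The proposition gives the stated recursion and $m_s\le m_{s-1}/2+R\le2R$, and the lemma gives admissibility.
\end{proof}

We finish with the corollary, which neither theorem uses.

\begin{proof}[Proof of Corollary~\ref{cor:par}]
Condition on $\theta$ satisfying \eqref{eq:conf} with $x=z$. At $y=z$, the numerators in \eqref{eq:pq} have means $pn^2/K$ and $q(K-1)n^2/K$, up to factors $1+O(n^{-1/3})$, and variances $O(nd)$. Also $\E\sum_i(1+2D_i/d)^2=O(n)$. By the inequalities of Chebyshev and Markov, with probability $1-O(n^{-1/3})$ both numerators are within a factor $1\pm n^{-1/3}$ of their means, and $\sum_i(1+2D_i/d)^2\le n^{5/3}$. Intersect this event with $\mathcal G(z^{(0)})\cap\mathcal G(z)$.

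Let $s\ge2$ and let $S$ be the set of errors of $z^{(s-1)}$. From $D_i\le d_i+K\xi_i$ and \eqref{eq:excess} with $x=z$ and $\tau=\Delta/20$,
\[
\sum_{i\in S}D_i\le O(d|S|)+\frac K\tau\sum_ie^{-\tau^2d_i}=O(nde^{-cd}).
\]
So passing from $z$ to $z^{(s-1)}$ changes each numerator by $O(nde^{-cd})$. Let $V_a$ be the class sums of $w=w^{(s-1)}$. In both models $V_a=n/K+O(ne^{-cd})$. The denominators are $\sum_aV_a^2-\sum_iw_i^2$ and $\sum_{a\ne a'}V_aV_{a'}$, and $\sum_iw_i^2\le n^{5/3}$ by admissibility. Thus $p^{(s)}$ and $q^{(s)}$ have relative error $O(e^{-cd}+n^{-1/3})$. Since $q\asymp p-q\asymp p\le1/2$, the same holds for both integrals in \eqref{eq:int}, and hence for $t^{(s)}$ and $\lambda^{(s)}$. Decreasing $c$ removes the constant in front of the exponential.
\end{proof}

\end{document}
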